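# A SHORT PROOF OF THE SPARSITY PRESERVING CONVEXIFICATION THEOREM FOR QUADRATIC PROGRAMS IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verschueren, Zanon, Quirynen, and Diehl proved that their convexification algorithm, applied to an equality constrained quadratic program with optimal control structure and fixed initial state, returns a positive definite Hessian for some parameter $\delta>0$ if and only if the reduced Hessian is positive definite. We give a short, self-contained proof of this theorem. Earlier proofs treat $\delta=0$ by dynamic programming and then pass to $\delta>0$ by continuity or through a shifted problem. We replace both steps by evaluating the cost along one explicit trajectory per stage. The same evaluation determines exactly which values of $\delta$ are admissible. We also deduce the known extension to stagewise inequality constraints with a given active set.

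**Key words.** convexification, reduced Hessian, Riccati recursion, optimal control

**AMS subject classifications.** 49N10, 90C20, 90C55

## 1. Introduction

Direct methods for nonlinear optimal control solve a sequence of quadratic programs (QPs) whose Hessians have one diagonal block per stage. When exact second derivatives are used, these blocks can be indefinite even at a solution, because the second order sufficient condition concerns only the *reduced* Hessian. Several structure-exploiting QP solvers nevertheless need positive definite blocks.

Verschueren, Zanon, Quirynen, and Diehl [8] address this with a backward recursion that moves quadratic cost between neighboring stages and depends on a parameter $\delta$. Their main result [8, Theorem 3.10] concerns QPs constrained only by the dynamics and a fixed initial state. It says that the recursion produces a positive definite Hessian for some $\delta>0$ exactly when the reduced Hessian is positive definite. The difficulty is to show that the matrices inverted by the recursion, which we call *pivots*, are positive definite.

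We know of two earlier proofs of this step. In [8], it is established for $\delta=0$ from dynamic programming and uniqueness of the QP solution, and extended to small $\delta>0$ by continuity. Na and Anitescu [5, Theorem 3.8] treat $\delta=0$ by the same means. They then identify the pivots for parameter $\delta$ with those of a shifted problem for parameter zero. This shows that every positive $\delta$ below the smallest eigenvalue of the reduced Hessian is admissible.

The link between Riccati pivots and second order conditions is older, and is familiar from stagewise Newton methods [3, 6]. Christianson and Bartholomew-Biggs [2] discuss how such a method can verify an eigenvalue bound and supply a descent direction when definiteness fails. Vanroye, De Schutter, and Decré [7, Appendix] prove a pivot criterion for a more general problem by an inertia argument.

The contribution of this note is a proof of [8, Theorem 3.10] that works directly at the given $\delta>0$. We leave the system at rest until stage $k$, apply an arbitrary control, and then use the feedback that the algorithm has already computed. The cost of this trajectory equals the quadratic form of the $k$th pivot plus $\delta$ times the squared norm of the states, so a lower bound on the reduced Hessian is at once a lower bound on the pivot.

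The ingredients are not new. The cost transfer is that of [8], and completion of squares is classical in linear-quadratic control [1]. The trajectory is the control form of the usual direction of curvature attached to a Cholesky pivot. As we recall, [5, section 4] uses such a trajectory to bound the pivots from below after their positivity has been established, and we claim no priority for the trajectory or that bound. Our point is that this evaluation proves the theorem itself, so that the other steps can be dropped.

Section 2 states the problem and the algorithm. Section 3 contains the proof, the exact range of $\delta$, a comparison with the earlier proofs, and an example. Section 4 treats inequality constraints, and section 5 concludes.

## 2. Problem formulation

Let $N,n_x,n_u\geq1$. We group the states $x_k\in\mathbb R^{n_x}$ and controls $u_k\in\mathbb R^{n_u}$ into column vectors $w_k=(x_k,u_k)$ for $k<N$ and $w_N=x_N$. We write $w=(w_0,\dots,w_N)$, and $x=(x_0,\dots,x_N)$ for the state part of $w$. All norms are Euclidean.

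**Definition 2.1** (structured QP). *Given symmetric, possibly indefinite matrices*

$$
H_k=\begin{bmatrix}Q_k&S_k^\top\\S_k&R_k\end{bmatrix}\quad(k<N),\qquad H_N\in\mathbb R^{n_x\times n_x},
$$

*let $H=\operatorname{diag}(H_0,\dots,H_N)$. The problem $\mathrm{QP}(H)$ is*

$$
\underset{w}{\text{minimize}}\quad \tfrac12 w^\top Hw \tag{1a}
$$

$$
\text{subject to}\quad x_{k+1}=A_kx_k+B_ku_k,\qquad k=0,\dots,N-1, \tag{1b}
$$

$$
x_0=\overline x_0. \tag{1c}
$$

The constraints are always linearly independent, since their Jacobian with respect to the states is block triangular with invertible diagonal blocks.

**Definition 2.2** (reduced Hessian). *Let $\mathcal T$ be the null space of the constraints, that is, the set of all $w$ satisfying (1b) and $x_0=0$. Let the columns of $Z$ be an orthonormal basis of $\mathcal T$. The reduced Hessian is $Z^\top HZ$, and $\sigma$ denotes its smallest eigenvalue.*

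Every choice of controls determines exactly one element of $\mathcal T$, and

$$
w^\top Hw\geq\sigma\|w\|^2\qquad\text{for all }w\in\mathcal T. \tag{2}
$$

The procedure under study is [8, Algorithm 2], where the terminal blocks $H_N$ and $\widetilde H_N$ are denoted by $\widehat Q_N$ and $\widetilde Q_N$.

---

**Algorithm 1.** The convexification of [8].

**Input:** $H,\delta$. **Output:** $\widetilde H(\delta)=\operatorname{diag}(\widetilde H_0,\dots,\widetilde H_N)$.

*Stage $N$.* Set $\widetilde H_N=\delta I$ and $\overline Q_N=H_N-\delta I$.

*Stages $k=N-1,\dots,0$.* Set

$$
\begin{bmatrix}\widehat Q_k&\widehat S_k^\top\\ \widehat S_k&\widehat R_k\end{bmatrix}
=H_k+\begin{bmatrix}A_k&B_k\end{bmatrix}^\top\overline Q_{k+1}\begin{bmatrix}A_k&B_k\end{bmatrix},
$$

$$
\widetilde Q_k=\widehat S_k^\top\widehat R_k^{-1}\widehat S_k+\delta I,\qquad
\widetilde H_k=\begin{bmatrix}\widetilde Q_k&\widehat S_k^\top\\ \widehat S_k&\widehat R_k\end{bmatrix},\qquad
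\overline Q_k=\widehat Q_k-\widetilde Q_k.
$$

---

Once the later stages are complete, stage $k$ can be completed precisely when its pivot $\widehat R_k=R_k+B_k^\top\overline Q_{k+1}B_k$ is invertible. The matrices $\overline Q_k$, $\widehat R_k$, and $\widetilde H_k$ are symmetric. We say that the algorithm *succeeds* if it completes all stages and $\widetilde H(\delta)\succ0$.

## 3. Equality constrained problems

Sections 3.1 and 3.2 contain the entire proof of the main theorem.

### 3.1. Two identities for the completed stages

**Lemma 3.1.** *Suppose that Algorithm 1 has completed stages $N,\dots,m$. Then every $w$ satisfying (1b) obeys*

$$
\sum_{j=m}^N w_j^\top H_jw_j=x_m^\top\overline Q_mx_m+\sum_{j=m}^N w_j^\top\widetilde H_jw_j. \tag{3}
$$

*Moreover, for $m\leq j<N$ and arbitrary $w_j=(x_j,u_j)$,*

$$
w_j^\top\widetilde H_jw_j=\delta\|x_j\|^2+v_j^\top\widehat R_jv_j,
\qquad v_j:=u_j+\widehat R_j^{-1}\widehat S_jx_j. \tag{4}
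$$

*Proof.* The formulas of the algorithm and (1b) give

$$
w_j^\top H_jw_j=w_j^\top\widetilde H_jw_j+x_j^\top\overline Q_jx_j-x_{j+1}^\top\overline Q_{j+1}x_{j+1},
$$

with the last term absent for $j=N$. Summing over $j$ proves (3). Expanding $v_j^\top\widehat R_jv_j$ proves (4). ∎

### 3.2. The convexification theorem

The first assertion below is [8, Theorem 3.10].

**Theorem 3.2.** *For QP (1), $Z^\top HZ\succ0$ if and only if Algorithm 1 succeeds for some $\delta>0$. In that case it succeeds for every $\delta\in(0,\sigma]$, and for these values all pivots satisfy $\widehat R_k\succeq\sigma I$.*

*Proof.* If the algorithm succeeds, then (3) with $m=0$ gives $w^\top Hw=w^\top\widetilde Hw>0$ for every nonzero $w\in\mathcal T$. Hence $Z^\top HZ\succ0$.

Conversely, let $0<\delta\leq\sigma$. Stage $N$ gives $\widetilde H_N=\delta I\succ0$. Suppose that stages $N,\dots,k+1$ are complete. Given $a\in\mathbb R^{n_u}$, generate $w\in\mathcal T$ by running (1b) forward from $x_0=0$ with the controls

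$$
u_j=0\quad(j<k),\qquad u_k=a,\qquad u_j=-\widehat R_j^{-1}\widehat S_jx_j\quad(k<j<N). \tag{5}
$$

Then $x_0=\dots=x_k=0$, $x_{k+1}=B_ka$, and $v_j=0$ for $k<j<N$. Applying (3) and (4) with $m=k+1$, we obtain

$$
w^\top Hw=a^\top R_ka+(B_ka)^\top\overline Q_{k+1}(B_ka)+\delta\sum_{j=k+1}^N\|x_j\|^2
=a^\top\widehat R_ka+\delta\|x\|^2. \tag{6}
$$

By (2), the left-hand side is at least $\sigma\|a\|^2+\delta\|x\|^2$. Thus $\widehat R_k\succeq\sigma I$, and stage $k$ can be completed. By (4), the form $w_k^\top\widetilde H_kw_k$ is then nonnegative and vanishes only if $x_k=0$ and $v_k=0$, that is, only if $w_k=0$. Hence $\widetilde H_k\succ0$, and backward induction on $k$ finishes the proof. ∎

*Remark 3.3.* Whenever all stages are completed, (3) with $m=0$ shows that the objectives of $\mathrm{QP}(H)$ and $\mathrm{QP}(\widetilde H)$ differ on the feasible set by the constant $\frac12\overline x_0^\top\overline Q_0\overline x_0$. The two problems therefore have the same minimizers. On $\mathcal T$ the two quadratic forms agree, so $Z^\top\widetilde HZ=Z^\top HZ$. These are the invariance properties of the output established in [8, Theorem 3.6 and Lemma 3.7].

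### 3.3. The admissible values of the parameter

The proof used the hypothesis only to compare $w^\top Hw$ with $\delta\|x\|^2$. This comparison characterizes success.

**Corollary 3.4.** *For QP (1) and $\delta>0$, Algorithm 1 succeeds if and only if*

$$
w^\top Hw>\delta\|x\|^2\qquad\text{for all }w\in\mathcal T\setminus\{0\}. \tag{7}
$$

*In particular, if $Z^\top HZ\succ0$, the admissible parameters form the interval $(0,\delta^\star)$, where*

$$
\frac1{\delta^\star}=\max_{w\in\mathcal T,\ \|w\|=1}\frac{\|x\|^2}{w^\top Hw}
$$

*and $\delta^\star=\infty$ if the maximum is zero.*

*Proof.* Assume (7). For $a\neq0$ the trajectory (5) is nonzero, so (6) gives $\widehat R_k\succ0$. The induction in the proof of Theorem 3.2 then proceeds as before.

Conversely, if the algorithm succeeds, each $\widehat R_j$ is a principal submatrix of $\widetilde H\succ0$ and is positive definite. For $w\in\mathcal T$, Lemma 3.1 with $m=0$ gives

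$$
w^\top Hw-\delta\|x\|^2=\sum_{j=0}^{N-1}v_j^\top\widehat R_jv_j.
$$

If $w\neq0$, it has a first nonzero control $u_k$. Then $x_k=0$ and $v_k=u_k\neq0$, so the sum is positive. The last assertion follows on dividing (7) by $w^\top Hw$. ∎

The sufficiency of (7) is implicit in the shift argument of [5].

### 3.4. Connection with the earlier proofs

All three proofs use a cost transfer identity such as (3), and either (4) or the Schur complement lemma. Table 1 lists what each needs in addition. The analysis in [5] also covers linear terms, and we do not count the work caused by these.

**Table 1.** *Steps used to prove that the pivots are positive definite.*

| Proof | Analysis at $\delta=0$ | Argument for $\delta>0$ |
|---|---|---|
| [8] | Unique solvability of the QP (Theorem 3.3) and dynamic programming (Lemma 3.8) | Continuity of the recursion (Lemma 3.9) |
| [5] | Unique solvability and dynamic programming (Lemma 3.5), then identification with the algorithm (Lemma 3.6, Corollary 3.7) | A shifted QP and an induction comparing two runs (Theorem 3.8) |
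| This note | None | Substitution of (5) into (2) |

The earlier proofs interpret $\overline Q_k$ as an optimal cost-to-go matrix. For indefinite costs, this requires showing that the stagewise minimization problems inherit unique solvability from the full QP. That interpretation can be avoided because (2) holds for *every* trajectory in $\mathcal T$. We only need to know the cost of the feedback in (5), and never that it is optimal.

One could also combine the shift of [5] with a cited pivot criterion such as that of [7], but the criterion then carries the main difficulty. Our proof does not use it. Indeed, the derivation of $\widehat R_k\succeq\sigma I$ remains valid for $\delta=0<\sigma$, so positivity of the ordinary Riccati pivots follows as a special case.

### 3.5. A two-stage example

Take $N=2$, scalar dynamics $x_{k+1}=x_k+u_k$, and $H_0=H_1=\operatorname{diag}(4,-1)$, $H_2=3$. On $\mathcal T$ we have $u_0=x_1$ and $u_1=x_2-x_1$. With $t=2-\delta$,

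$$
w^\top Hw-\delta\|x\|^2=tx_1^2+2x_1x_2+tx_2^2. \tag{8}
$$

This form is positive definite exactly when $t>1$, so $\delta^\star=1$.

Running the algorithm gives $\widehat R_1=t$ and $\widehat S_1=t+1$, and then $\widehat R_0=t-1/t$ if $t\neq0$. Both pivots are positive exactly when $t>1$, in agreement with Corollary 3.4. For $a=1$, the trajectories (5) have $(x_1,x_2)=(0,1)$ when $k=1$ and $(x_1,x_2)=(1,-1/t)$ when $k=0$. Substituting them into (8) returns the two pivots, as (6) asserts.

## 4. Inequality constrained problems

As in [8, Definition 2.2], add to QP (1) the stagewise constraints

$$
C_kw_k\leq0,\qquad k=0,\dots,N. \tag{9}
$$

Let $G_{\rm act}$ consist of the rows of $\operatorname{diag}(C_0,\dots,C_N)$ that belong to a given active set, and put $H_\gamma=H+\gamma G_{\rm act}^\top G_{\rm act}$. Each row involves a single stage, so $H_\gamma$ has the block structure of Definition 2.1. Algorithm 4 of [8] is Algorithm 1 with input $(H_\gamma,\delta)$. We thus recover the convexification results of [8, Theorems 4.7 and 4.8] in the following form.

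**Theorem 4.1.** *Consider QP (1) with constraints (9) and a given active set.*

*(a) Algorithm 1 succeeds on $(H_\gamma,\delta)$ for some $\gamma,\delta>0$ if and only if $w^\top Hw>0$ for every nonzero $w\in\mathcal T$ with $G_{\rm act}w=0$.*

*(b) Let $\widetilde H$ be the output of such a successful run. If $w^\star$ is a local minimizer of (1), (9) with $G_{\rm act}w^\star=0$, then $w^\star$ is the unique minimizer of the same problem with $H$ replaced by $\widetilde H$.*

*Proof.* (a) By Theorem 3.2, a suitable $\delta$ exists exactly when $H_\gamma$ is positive definite on $\mathcal T$. This implies the stated condition, since the forms of $H_\gamma$ and $H$ agree where $G_{\rm act}w=0$.

The converse is Finsler's lemma [4], whose standard proof we include. Suppose that no $\gamma>0$ makes $H_\gamma$ positive definite on $\mathcal T$. Then there are unit vectors $w^{(i)}\in\mathcal T$ with

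$$
(w^{(i)})^\top Hw^{(i)}+i\,\|G_{\rm act}w^{(i)}\|^2\leq0,\qquad i=1,2,\dots.
$$

The first term is bounded, so $G_{\rm act}w^{(i)}\to0$. A limit point is a unit vector $w\in\mathcal T$ with $G_{\rm act}w=0$ and $w^\top Hw\leq0$, which violates the condition.

(b) On the feasible set, (3) applied to $H_\gamma$ gives

$$
w^\top\widetilde Hw=w^\top Hw+\gamma\|G_{\rm act}w\|^2-\overline x_0^\top\overline Q_0\overline x_0.
$$

The middle term is nonnegative and vanishes at $w^\star$, so $w^\star$ is a local minimizer of the new objective. This objective is strictly convex and the feasible set is convex. Hence $w^\star$ is the unique global minimizer. ∎

## 5. Conclusions

We proved the convexification theorem of [8] from a telescoping sum, a completed square, and the cost of the trajectory (5). The proof needs no solvability theory for QPs, no dynamic programming, and no passage from $\delta=0$ to $\delta>0$. For the equality constrained problem it also identifies the full interval of admissible parameters, and Finsler's lemma extends the equivalence to stagewise inequality constraints with a given active set.
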